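# Generic Existence and Uniqueness of Controllability Scores for Infinite-Dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an exponentially stable linear system on a separable Hilbert space, the volumetric and average energy controllability scores (VCS and AECS) are defined by nonconvex problems involving the $n$ largest eigenvalues of the controllability Gramian. Nakabe and Sato proved uniqueness for finitely many nodes whose Gramians commute and have joint rank $n$, and left the general case open. We show that uniqueness can fail, even for the heat equation, but that it is generic without any of these assumptions. For every exponentially stable generator and every finite or countable orthonormal system of nodes, the stability-preserving compact perturbations that admit two optimal solutions lie on countably many Lipschitz hypersurfaces. Outside a meagre set of such perturbations, both scores exist and are unique for every $n$. If the generator is unbounded, it need not be perturbed: both scores exist and are unique for every $n$ after a Baire-generic rotation of the nodes. The main tool is a monotonicity property of pairs of Lyapunov equations, which shows that the optimal value is Fréchet differentiable in the generator exactly when the problem is well posed with a spectral gap.

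**Key words.** controllability score, infinite-dimensional system, Lyapunov equation, generic uniqueness

## 1. Introduction

### 1.1. Background

Controllability scores rank the nodes of a dynamical network by distributing a unit input budget among them so as to optimize a function of the controllability Gramian. Sato and Terasaki [13] introduced the volumetric controllability score (VCS) and the average energy controllability score (AECS), and proved that they are unique for stable finite-dimensional systems. Sato and Kawamura [12] proved uniqueness for every finite-dimensional system at almost every terminal time. Later work treats time-varying systems [14], infinite-horizon limits [15], and prescribed inputs and outputs [11]. These uniqueness results rest on strict convexity.

Nakabe and Sato [9] defined the scores on a Hilbert space, which covers partial differential equations. The Gramian is then compact, so their objective functions use only its $n$ largest eigenvalues, and convexity is lost. They proved existence under a summable upper bound on the weights [9, Theorem 3.9]. Their uniqueness theorem [9, Theorem 3.17] assumes feasibility and three further conditions:

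- only finitely many nodes are evaluated;
- the Gramians of the individual nodes commute;
- the Gramians of the evaluated nodes vanish on the orthogonal complement of one $n$-dimensional subspace.

The last condition forces every evaluated node to be a finite combination of modes. They posed uniqueness without these conditions as an open problem.

More recently, Inoue and Sato [6] studied infinite-dimensional systems with finitely many inputs and finitely many prescribed outputs. Prescribing the outputs restores convexity, but it gives a different problem from that of [9].

### 1.2. Contribution

We treat the problem of [9] for an arbitrary exponentially stable generator $A$ and an arbitrary finite or countable orthonormal system of nodes.

1. **Generic generators (Theorem 3.10).** Consider the compact operators $K$ for which $A+K$ is exponentially stable. Outside countably many Lipschitz hypersurfaces, both problems have at most one optimal solution for every $n$. They have exactly one if the nodes are finite in number or the semigroup is compact. Without that hypothesis, both problems are well posed for every $n$ outside a meagre set. No bound on the weights is imposed.
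2. **Generic nodes (Theorem 3.11).** If $A$ is unbounded, both problems are well posed for every $n$ after a Baire-generic rotation of the nodes, with $A$ unchanged.
3. **A criterion (Theorem 3.8).** A feasible problem is well posed, with a gap after the $n$-th eigenvalue, if and only if its optimal value is Fréchet differentiable with respect to $K$.
4. **Sharpness (Section 4).** Uniqueness fails for the heat equation with two nodes and $n=2$, and there the exceptional set separates the space of perturbations locally. In general, the meagre set in item 1 cannot be replaced by countably many hypersurfaces, and unboundedness cannot be omitted from item 2.

Deriving generic well-posedness from differentiability of an optimal value is a method of Ekeland and Lebourg [3]. We use it together with arguments of Zajíček [17] and Preiss and Zajíček [10]. The obstacle here is that the derivative does not display the weights. It is the product of a controllability Gramian and an observability Gramian, as in Wilson's conditions for model reduction [16]. The new step is Proposition 3.6, which shows that this product nevertheless determines the optimal weights.

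### 1.3. Outline

Section 2 states the optimization problems and collects the tools. Section 3 contains the existence and uniqueness results. Section 4 gives examples, and Section 5 concludes. Three auxiliary proofs are placed in the appendices.

## 2. Preliminaries

### 2.1. Notation

Throughout, $\mathcal H$ is an infinite-dimensional separable real Hilbert space with a complete orthonormal system $\{e_i\}_{i=1}^\infty$. We put $(x\otimes y)z=\langle z,y\rangle x$ and $P_i=e_i\otimes e_i$. The space $\mathcal K$ of compact operators carries the operator norm. Its dual is the separable space $\mathcal S_1$ of trace class operators, under the pairing $\operatorname{tr}(ZH)$. For a compact $Z\succeq0$, the $k$-th largest eigenvalue, counted with multiplicity, is $\mu_k(Z)$. We use Weyl's inequality $|\mu_k(Z)-\mu_k(Z')|\le\|Z-Z'\|$.

A *Lipschitz hypersurface* in a separable Banach space is a set $\{z+\varphi(z)u\mid z\in\mathcal Z\}$, where $\mathcal Z$ is a closed hyperplane, $u\notin\mathcal Z$, and $\varphi:\mathcal Z\to\mathbb R$ is Lipschitz. We call a set *thin* if countably many Lipschitz hypersurfaces cover it. A thin set is meagre, and it is null for every nondegenerate Gaussian measure; see [1, Chapters 4 and 6].

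### 2.2. Lyapunov equations

Let $A$ generate a strongly continuous semigroup $S(t)=\exp(tA)$ with $\|S(t)\|\le Me^{-\omega t}$, where $\omega>0$. Put $\gamma=M/\sqrt{2\omega}$ and

$$\mathcal L(Z)=\int_0^\infty S(t)ZS(t)^*\,dt,\qquad \mathcal L^\sharp(Z)=\int_0^\infty S(t)^*ZS(t)\,dt .$$

Both maps have norm at most $\gamma^2$ on the bounded operators and on $\mathcal S_1$. For $Q\in\mathcal S_1$ and bounded $G$, we have $\operatorname{tr}(G\mathcal L(Q))=\operatorname{tr}(\mathcal L^\sharp(G)Q)$. The next facts are standard; cf. [2].

**Lemma 2.1.** *Let $Z$ be bounded.*

(i) *$\mathcal L(Z)$ is the only bounded operator $W$ that maps $\operatorname{dom}A^*$ into $\operatorname{dom}A$ and satisfies $AW+WA^*=-Z$ on $\operatorname{dom}A^*$.*

(ii) *If $\mathcal L(Z)$ vanishes on a subspace invariant under all $S(t)^*$, then so does $Z$.*

(iii) *If $Z\succeq0$, then $\overline{\operatorname{ran}}\,\mathcal L(Z)$ is the smallest closed subspace that contains $\operatorname{ran}Z$ and is invariant under all $S(t)$. In particular, $\ker\mathcal L(Z)\subset\ker Z$.*

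*The same statements hold for $\mathcal L^\sharp$, with $A,S(t)$ and $A^*,S(t)^*$ interchanged.*

*Proof.* Since $A^{**}=A$, the equation in (i) is equivalent to

$$\langle Wy,A^*z\rangle+\langle WA^*y,z\rangle=-\langle Zy,z\rangle\qquad(y,z\in\operatorname{dom}A^*).\tag{2.1}$$

Integrating the derivative of $\langle ZS(t)^*y,S(t)^*z\rangle$ shows that $\mathcal L(Z)$ is a solution. Integrating that of $\langle WS(t)^*y,S(t)^*z\rangle$ shows that it is the only one. For (ii), differentiate at $t=0$ the identity

$$\mathcal L(Z)y-S(t)\mathcal L(Z)S(t)^*y=\int_0^tS(s)ZS(s)^*y\,ds .$$

Part (iii) follows from $\langle\mathcal L(Z)y,y\rangle=\int_0^\infty\|Z^{1/2}S(t)^*y\|^2dt$. ∎

### 2.3. Controllability scores for infinite-dimensional systems

Let $I\subset\mathbb N$ be a nonempty set, finite or infinite, which indexes the evaluated nodes. For $p\in\ell^1(I)$ put

$$Q(p)=\sum_{i\in I}p_iP_i,\qquad W_i=\mathcal L(P_i),\qquad W(p)=\mathcal L(Q(p))=\sum_{i\in I}p_iW_i .$$

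For $p\ge0$, the operator $W(p)$ is the controllability Gramian of $\dot x=Ax+Q(p)^{1/2}u$. Let $\Delta=\{p\in\ell^1(I)\mid p\ge0,\ \sum_ip_i=1\}$ and $n\in\mathbb N$. The two problems of [9] have the form

$$\boxed{\ \text{minimize}\quad h(p):=\sum_{k=1}^n\psi\big(\mu_k(W(p))\big)\qquad\text{subject to}\quad p\in\Delta.\ }\tag{2.2}$$

The choice $\psi(s)=-\log s$ defines VCS, and $\psi(s)=1/s$ defines AECS. We set $\psi(0)=+\infty$, and all results below apply to both choices. The function $h$ is defined for every $p\ge0$ in $\ell^1(I)$ and is continuous into $(-\infty,\infty]$.

**Definition 2.2.** Problem (2.2) is *feasible* if $h$ is finite somewhere on $\Delta$. It is *well posed* if it is feasible and every minimizing sequence converges in $\ell^1(I)$; it then has exactly one optimal solution $p$. It is *regular* if, in addition, $\mu_n(W(p))>\mu_{n+1}(W(p))$.

A *frame* is a linear isometry $V:\mathbb R^n\to\mathcal H$. By the max-min theorem, $\mu_k(V^*W(p)V)\le\mu_k(W(p))$. Hence

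$$h(p)=\min_V\operatorname{tr}\psi(V^*W(p)V).\tag{2.3}$$

The minimum is attained at every *leading frame*, that is, a frame whose columns are eigenvectors for $\mu_1(W(p)),\dots,\mu_n(W(p))$. Since $\psi$ decreases and $\psi(0+)=\infty$, for each $b$ there is $\beta>0$ such that

$$\|W(p)\|\le b,\quad\operatorname{tr}\psi(V^*W(p)V)\le b\quad\Longrightarrow\quad V^*W(p)V\succeq\beta\,\mathrm{Id}.\tag{2.4}$$

### 2.4. Infima of smooth functions

The following lemma is known in substance [3, 10, 17]. Appendix A proves it in the form that we need.

**Lemma 2.3.** *Let $\mathcal U$ be an open ball in a Banach space with separable dual. Let $F_\alpha:\mathcal U\to\mathbb R$, $\alpha\in\mathcal A$, be $C^2$ functions whose first and second derivatives are bounded by a common constant $\Lambda>0$. Suppose that $v=\inf_\alpha F_\alpha$ is finite.*

(i) *The points $x$ at which two indices attain the infimum with different derivatives $DF_\alpha(x)$ form a thin set.*

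(ii) *The function $v$ is Fréchet differentiable outside a meagre set. At every point $x$ of Fréchet differentiability, $F_{\alpha_k}(x)\to v(x)$ implies $\|DF_{\alpha_k}(x)-Dv(x)\|\to0$.*

## 3. Existence and uniqueness of the controllability scores

### 3.1. Optimality conditions

For a pair $\alpha=(p,V)$ with $p\in\Delta$ and $V^*W(p)V\succ0$, define

$$G_\alpha=-V\psi'(V^*W(p)V)V^*,\qquad Y_\alpha=\mathcal L^\sharp(G_\alpha).$$

The operator $G_\alpha$ is positive semidefinite with range $\operatorname{ran}V$, and $Y_\alpha$ is an observability Gramian. We call $\alpha$ an *optimal pair* if $p$ is an optimal solution with $h(p)<\infty$ and $V$ is a leading frame for $p$.

**Lemma 3.1.** *Let $\alpha=(p,V)$ be an optimal pair and let $\nu=\operatorname{tr}(G_\alpha W(p))>0$. Then*

$$\operatorname{tr}(Y_\alpha Q(q))\le\operatorname{tr}(Y_\alpha Q(p))=\nu\qquad(q\in\Delta).$$

*Moreover, $\langle Y_\alpha e_i,e_i\rangle=\nu$ whenever $p_i>0$.*

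*Proof.* By (2.3), $p$ minimizes $q\mapsto\operatorname{tr}\psi(V^*W(q)V)$ on $\Delta$. The derivative at $p$ in the direction $q-p$ equals $-\operatorname{tr}(Y_\alpha Q(q-p))$ and must be nonnegative. Taking for $q$ a vertex gives $\langle Y_\alpha e_i,e_i\rangle\le\nu$. The average of these numbers with weights $p_i$ is $\nu$, which gives the last claim. ∎

### 3.2. Existence of VCS and AECS

When $I$ is infinite, a minimizing sequence may lose weight at infinity. The next lemma excludes this if the escaping weight has no effect on the leading directions.

**Lemma 3.2.** *Suppose that (2.2) is feasible. Let $p^k$ be a minimizing sequence that converges coordinatewise to $p$, let $V_k$ be leading frames for $p^k$, and put $r^k=\max(p^k-p,0)$. If $V_k^*W(r^k)V_k\to0$, then $p^k\to p$ in $\ell^1(I)$ and $p$ is optimal.*

*Proof.* Since $p^k\le p+r^k$,

$$V_k^*W(p)V_k\succeq V_k^*W(p^k)V_k-o(1)\,\mathrm{Id}.$$

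By (2.3) and (2.4), $h(p)\le\inf_\Delta h$. Thus $\theta=\|p\|_1$ lies in $(0,1]$. If $\theta<1$, then $p/\theta\in\Delta$ and $h(p/\theta)<h(p)$, which is impossible. Hence $p\in\Delta$, and Scheffé's lemma gives convergence in $\ell^1(I)$. ∎

**Assumption 3.3.** The set $I$ is finite, or $\|W_i\|\to0$ as $i\to\infty$ in $I$.

This holds for every $I$ if $S(t)$ is compact for $t>0$, because $\|W_i\|\le\int_0^\infty\|S(t)e_i\|^2dt\to0$. In particular, it holds for the Dirichlet heat equation on a bounded domain.

**Proposition 3.4.** *Under Assumption 3.3, a feasible problem (2.2) has an optimal solution, and every optimal solution has finite support.*

*Proof.* A minimizing sequence has a coordinatewise convergent subsequence. Along it, $\|W(r^k)\|\le\sum_ir_i^k\|W_i\|\to0$, so Lemma 3.2 applies. If $(p,V)$ is an optimal pair and $p_i>0$, then Lemma 3.1 gives $\nu=\operatorname{tr}(G_\alpha W_i)\le\|W_i\|\operatorname{tr}G_\alpha$. Only finitely many $i$ satisfy this inequality. ∎

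### 3.3. Uniqueness of VCS and AECS

We begin with two facts about products of Gramians. The first allows us to handle unbounded $A$. It is related to the regularity of Schmidt vectors of nuclear Hankel operators [4, 5], and its proof is a dimension count in the spirit of Lax [7].

**Lemma 3.5.** *Let $Q,G\in\mathcal S_1$, $W=\mathcal L(Q)$ and $Y=\mathcal L^\sharp(G)$. Every eigenvector of $YW$ with a nonzero real eigenvalue belongs to $\operatorname{dom}A^*$.*

*Proof.* Put $\Gamma=YW$ and $J=(A^*)^{-1}$. By Lemma 2.1(i), $\Gamma$ maps $\operatorname{dom}A^*$ into itself, and on this domain

$$A^*\Gamma=\Gamma A^*+YQ-GW .$$

Hence $\Gamma J=J\Gamma_1$, where $\Gamma_1=\Gamma+(YQ-GW)J$ is compact. Let $\sigma\ne0$. Then $J$ maps $\ker(\sigma-\Gamma_1)$ injectively into $\ker(\sigma-\Gamma)$, and $J^*$ maps $\ker(\sigma-\Gamma^*)$ injectively into $\ker(\sigma-\Gamma_1^*)$. By the Fredholm alternative, the four kernels have the same finite dimension. Therefore $\ker(\sigma-\Gamma)=J\ker(\sigma-\Gamma_1)\subset\operatorname{dom}A^*$. ∎

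The second fact is the central one. Its proof uses the balanced coordinates of Moore [8] for the sums of the Gramians.

**Proposition 3.6.** *Let $Q,Q',G,G'$ be positive semidefinite trace class operators. Put $W=\mathcal L(Q)$, $W'=\mathcal L(Q')$, $Y=\mathcal L^\sharp(G)$ and $Y'=\mathcal L^\sharp(G')$. If $YW=Y'W'$, then*

$$\operatorname{tr}\big((Y-Y')(Q-Q')\big)\le0 .$$

*If equality holds, then $(Y+Y')(Q-Q')=0$ and $(G-G')(W+W')=0$.*

*Proof.* Write $Q_\pm=Q\pm Q'$, and define $G_\pm,W_\pm,Y_\pm$ in the same way. The hypothesis reads $Y_-W_++Y_+W_-=0$. Put $R=Y_+^{1/2}$ and $\mathcal M=\overline{\operatorname{ran}}\,R=\overline{\operatorname{ran}}\,Y_+$.

The Cauchy–Schwarz inequality gives $|\langle Y_-x,y\rangle|\le\|Rx\|\|Ry\|$. So $Y_-=RCR$ for a self-adjoint contraction $C$ with range in $\mathcal M$. Since $R$ is injective on $\mathcal M$, the hypothesis becomes

$$CRW_++RW_-=0 .\tag{3.1}$$

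Let $\Sigma=RW_+R$, which is compact and positive semidefinite. By (3.1), $C\Sigma=-RW_-R$ is self-adjoint, so $C$ commutes with $\Sigma$. Choose an orthonormal basis $\{\xi_k\}$ of $(\ker\Sigma)^\perp$ such that

$$\Sigma\xi_k=\sigma_k\xi_k,\quad\sigma_k>0,\qquad C\xi_k=c_k\xi_k,$$

and put $y_k=R\xi_k$. Then $Y_+W_+y_k=\sigma_ky_k$, so $y_k\in\operatorname{dom}A^*$ by Lemma 3.5. The adjoint of (3.1), applied to $\xi_k$, gives

$$W_-y_k=-c_kW_+y_k .\tag{3.2}$$

By (2.1), $\langle Q_\pm y_k,y_k\rangle=-2\langle W_\pm y_k,A^*y_k\rangle$. Hence $\langle Q_-y_k,y_k\rangle=-c_k\langle Q_+y_k,y_k\rangle$.

Next let $\xi\in\ker\Sigma$. Then $W_+R\xi=0$, so $Q_+R\xi=0$ by Lemma 2.1(iii). Since $Q,Q'\succeq0$, also $Q_-R\xi=0$. Consequently

$$\operatorname{tr}(Y_-Q_-)=\operatorname{tr}(CRQ_-R)=\sum_kc_k\langle Q_-y_k,y_k\rangle=-\sum_kc_k^2\langle Q_+y_k,y_k\rangle\le0 .$$

Suppose now that equality holds. If $c_k\ne0$, then $Q_+y_k=0$, and so $Q_-y_k=0$. If $c_k=c_l=0$, then (2.1) and (3.2) give $\langle Q_-y_k,y_l\rangle=0$. Together with the preceding paragraph, this proves $RQ_-R=0$. That is, $\langle Q_-y,z\rangle=0$ for all $y,z\in\mathcal M$.

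By Lemma 2.1(iii), $\mathcal M$ is invariant under $S(t)^*$. The integral defining $W_-$ therefore gives $RW_-R=0$, that is, $C\Sigma=0$. It follows that

$$(CRW_+^{1/2})(CRW_+^{1/2})^*=C\Sigma C=0 .$$

Thus $CRW_+=0$, and $RW_-=0$ by (3.1). In other words, $Y_-$ vanishes on $\overline{\operatorname{ran}}\,W_+$ and $W_-$ vanishes on $\mathcal M$. These subspaces are invariant under $S(t)$ and $S(t)^*$, respectively. Lemma 2.1(ii) yields $G_-W_+=0$ and $Q_-Y_+=0$. Taking the adjoint of the latter identity completes the proof. ∎

We now let the generator vary. Define

$$\Omega=\{K\in\mathcal K\mid A+K\text{ is exponentially stable}\}.$$

By the bounded perturbation theorem, $\Omega$ is open and contains $\{\|K\|<\omega/M\}$. A superscript $K$ means that $A$ is replaced by $A+K$. For $\alpha=(p,V)$ put

$$F_\alpha(K)=\operatorname{tr}\psi(V^*W^K(p)V),\qquad v(K)=\inf_\alpha F_\alpha(K).$$

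By (2.3), $v(K)$ is the optimal value of (2.2) for $A+K$.

**Lemma 3.7.** *Let $K_0\in\Omega$ and $v(K_0)<\infty$. There are a ball $\mathcal U\subset\Omega$ centered at $K_0$ and a set $\mathcal A$ of pairs that satisfy the hypotheses of Lemma 2.3. The set $\mathcal A$ contains every pair with $F_\alpha(K)\le v(K)+1$ for some $K\in\mathcal U$. Moreover,*

$$DF_\alpha(K)H=-2\operatorname{tr}\big(W^K(p)Y_\alpha^KH\big)\qquad(H\in\mathcal K).\tag{3.3}$$

*Proof.* If $K,K+H\in\Omega$, Lemma 2.1(i) gives

$$W^{K+H}(p)=W^K(p)+\mathcal T_HW^{K+H}(p),\qquad\mathcal T_HZ:=\mathcal L^K(HZ+ZH^*).\tag{3.4}$$

Thus $W^{K+H}(p)=(\mathrm{Id}-\mathcal T_H)^{-1}W^K(p)$ for small $H$. So $K\mapsto W^K(p)$ is smooth near $K_0$, and it is bounded there with its first two derivatives, uniformly in $p\in\Delta$.

Some $F_\alpha$ is finite and continuous near $K_0$, so $v$ is bounded above near $K_0$. By (2.4), there are a ball $\mathcal U$ and $\beta>0$ such that $K\in\mathcal U$ and $F_\alpha(K)\le v(K)+1$ imply $V^*W^K(p)V\succeq3\beta\,\mathrm{Id}$. Shrink $\mathcal U$ so that $\|W^K(p)-W^{K_0}(p)\|\le\beta$ on $\mathcal U\times\Delta$, and let

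$$\mathcal A=\{(p,V)\mid V^*W^{K_0}(p)V\succeq2\beta\,\mathrm{Id}\}.$$

This set contains the required pairs. For $\alpha\in\mathcal A$ we have $V^*W^K(p)V\succeq\beta\,\mathrm{Id}$ on $\mathcal U$, which gives uniform bounds on the derivatives of $F_\alpha$. Finally, $DF_\alpha(K)H=-\operatorname{tr}(G^K_\alpha\,\mathcal T_HW^K(p))$, and this is (3.3). ∎

The following criterion is stated at $K=0$. It applies at every $K\in\Omega$ after replacing $A$ by $A+K$.

**Theorem 3.8.** *Suppose that (2.2) is feasible.*

(i) *If $DF_\alpha(0)$ is the same for all optimal pairs $\alpha$, then there is at most one optimal solution $p$, and it satisfies $\mu_n(W(p))>\mu_{n+1}(W(p))$. This hypothesis holds if $v$ is Gâteaux differentiable at $0$.*

(ii) *Problem (2.2) is regular if and only if $v$ is Fréchet differentiable at $0$.*

*Proof.* (i) Let $(p,V)$ and $(p',V')$ be optimal pairs, with associated operators $Q,W,G,Y$ and $Q',W',G',Y'$. By (3.3), $YW=Y'W'$. Lemma 3.1 gives

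$$\operatorname{tr}(Y(Q-Q'))\ge0,\qquad\operatorname{tr}(Y'(Q'-Q))\ge0 .$$

Adding these inequalities shows that equality holds in Proposition 3.6. Hence

$$(p_i-p_i')(Y+Y')e_i=0\qquad(i\in I).$$

If $p_i\ne p_i'$, one of the two numbers is positive, and $\langle(Y+Y')e_i,e_i\rangle>0$ by Lemma 3.1. This is a contradiction, so $p=p'$.

Proposition 3.6 now gives $GW=G'W$. The ranges of these two operators are $\operatorname{ran}V$ and $\operatorname{ran}V'$. Thus all leading frames of $p$ have the same range, which means $\mu_n(W)>\mu_{n+1}(W)$.

For an optimal pair, the nonnegative function $F_\alpha-v$ vanishes at $0$. So if $v$ is Gâteaux differentiable at $0$, its derivative equals $DF_\alpha(0)$.

(ii) Suppose that $v$ is Fréchet differentiable at $0$. By (i), it suffices to show that every minimizing sequence $p^k$ has a subsequence converging in $\ell^1(I)$ to an optimal solution. Let $V_k$ be leading frames, with associated operators $G_k,Y_k$. By (2.4), there is $c>0$ such that, for large $k$,

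$$cV_kV_k^*\preceq G_k\preceq c^{-1}V_kV_k^* .\tag{3.5}$$

Pass to a subsequence such that $p^k\to p$ coordinatewise and $Y_k\to Y$ in the weak operator topology. Put $r^k=\max(p^k-p,0)$. Dominated convergence gives $\|p^k-p-r^k\|_1\to0$. Also $Q(r^k)\to0$ strongly, and hence $W(r^k)\to0$ strongly. Therefore $Y_kW(p^k)\to YW(p)$ in the weak operator topology.

By Lemma 2.3(ii) and (3.3), the sequence $Y_kW(p^k)$ converges in trace norm, necessarily to $YW(p)$. Since $W(p)\in\mathcal S_1$, we also have $\operatorname{tr}(Y_kW(p))\to\operatorname{tr}(YW(p))$. Subtracting, we obtain $\operatorname{tr}(Y_kW(r^k))\to0$.

Let $\phi_k(t)=\operatorname{tr}(G_kS(t)Q(r^k)S(t)^*)$. Then $0\le\phi_k\le M^2/c$, and

$$\int_0^\infty t\phi_k(t)\,dt=\int_0^\infty\!\!\int_0^\infty\phi_k(s+t)\,ds\,dt=\operatorname{tr}(Y_kW(r^k))\to0 .$$

For every $\tau>0$ it follows that

$$\operatorname{tr}(G_kW(r^k))=\int_0^\infty\phi_k(t)\,dt\le\frac{M^2\tau}{c}+\frac1\tau\int_0^\infty t\phi_k(t)\,dt .$$

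Hence $\operatorname{tr}(G_kW(r^k))\to0$. By (3.5), $V_k^*W(r^k)V_k\to0$, and Lemma 3.2 applies.

Conversely, suppose that the problem is regular, with optimal pair $\alpha=(p,V)$. Let $0\ne H_k\to0$. Choose $\alpha_k=(p^k,V_k)$ such that $V_k$ is leading for $W^{H_k}(p^k)$ and $F_{\alpha_k}(H_k)\le v(H_k)+\|H_k\|^2$. By Lemma 3.7, $F_{\alpha_k}(0)\to v(0)$. So $p^k\to p$, and $W^{H_k}(p^k)\to W(p)$ in norm.

The spectral gap implies $V_kV_k^*\to VV^*$ in norm. Consequently $G_{\alpha_k}\to G_\alpha$, and $DF_{\alpha_k}(0)\to DF_\alpha(0)$ by (3.3). Taylor's formula now gives

$$DF_{\alpha_k}(0)H_k-O(\|H_k\|^2)\le v(H_k)-v(0)\le DF_\alpha(0)H_k+O(\|H_k\|^2).$$

Thus $v$ is Fréchet differentiable at $0$. ∎

Feasibility is also generic, by the following lemma.

**Lemma 3.9.** *For each $i$, the set of $K\in\Omega$ for which $W_i^K$ has finite rank is thin.*

*Proof.* See Appendix B. ∎

We can now prove the main theorem.

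**Theorem 3.10.** *Let $A$ be any exponentially stable generator on $\mathcal H$, and let $I\subset\mathbb N$ be nonempty. There are a thin set $\mathcal N$ and a meagre set $\mathcal N'$ in $\mathcal K$ such that the following hold for every $n$, for both VCS and AECS.*

(i) *For $K\in\Omega\setminus\mathcal N$, Problem (2.2) for $A+K$ is feasible and has at most one optimal solution.*

(ii) *If $A$ satisfies Assumption 3.3, then for $K\in\Omega\setminus\mathcal N$ it has exactly one optimal solution, and this solution has finite support.*

(iii) *For $K\in\Omega\setminus\mathcal N'$, it is regular. In particular, the score exists and is unique.*

*Proof.* Fix $i\in I$, and let $\mathcal N_0$ be the thin set of Lemma 3.9. For $K\in\Omega\setminus\mathcal N_0$, the $i$-th vertex of $\Delta$ is feasible for every $n$.

Fix $n$ and $\psi$. Since $\mathcal K$ is separable, countably many of the balls in Lemma 3.7 cover $\{K\in\Omega\mid v(K)<\infty\}$. Apply Lemma 2.3 on each ball. Outside a thin set, the hypothesis of Theorem 3.8(i) holds. Outside a meagre set, $v$ is Fréchet differentiable, and Theorem 3.8(ii) applies. Taking the union of these sets over the balls, $n$ and $\psi$, and adding $\mathcal N_0$, proves (i) and (iii).

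For (ii), equation (3.4) with $H=-K$ gives $W_j^K=W_j+\mathcal L^K(KW_j+W_jK^*)$ for $j\in I$. Hence $A+K$ inherits Assumption 3.3, and Proposition 3.4 applies. ∎

### 3.4. VCS and AECS for a fixed unbounded generator

For a partial differential equation, the generator is usually given and the nodes are chosen. We may then perturb the nodes instead. Let $\mathcal O$ be the group of orthogonal operators on $\mathcal H$. It is a complete metric space under the operator norm.

**Theorem 3.11.** *Let $A$ be an unbounded exponentially stable generator, and let $I\subset\mathbb N$ be nonempty. There is a dense $G_\delta$ set of $U\in\mathcal O$ such that Problem (2.2) with the nodes $\{Ue_i\}_{i\in I}$ is well posed for every $n$, for both VCS and AECS.*

*Proof.* See Appendix C. ∎

The proof uses directions that are almost invisible to the Gramian, which exist because $A$ is unbounded. Tilting a node toward such a direction has nearly the same effect as reducing its gain, and generic gains give a well-posed problem.

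### 3.5. A special case

In [9, Theorem 3.17], feasibility and the rank condition [9, Assumption 3.16] imply that the ranges of the $W_i$, $i\in I$, span a space of dimension $n$. This condition alone suffices, by the convexity argument of [13].

**Proposition 3.12.** *If the ranges of $W_i$, $i\in I$, span an $n$-dimensional space $\mathcal R$, then (2.2) is regular.*

*Proof.* By Lemma 2.1(iii), $e_i\in\mathcal R$ for $i\in I$, so $I$ is finite. The uniform weights are feasible. For a frame $V$ with range $\mathcal R$, we have $h(p)=\operatorname{tr}\psi(V^*W(p)V)$ and $\mu_{n+1}(W(p))=0$. The linear map $p\mapsto V^*W(p)V$ is injective, since $W(p)=0$ implies $Q(p)=0$. The function $\operatorname{tr}\psi$ is strictly convex on positive definite matrices. Thus $h$ has a unique minimizer on the compact set $\Delta$, and every minimizing sequence converges to it. ∎

### 3.6. Remark

Proposition 3.12 recovers [9, Theorem 3.17] without commutativity. By Lemma 3.9, however, its hypothesis holds for $A+K$ only on a thin set of $K$. For finite $I$, Theorem 3.10(ii) gives the same conclusion as [9, Theorem 3.17] on the complement of a thin set.

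We have worked on the full simplex $\Delta$, as that theorem does. We make no uniqueness claim under the additional constraints $p_i\le a_i$ of [9, Assumption 3.6].

## 4. Examples

The first example shows that an exceptional set is unavoidable, even if $A$ is self-adjoint, the evaluated Gramians commute, and $n=|I|$.

**Example 4.1.** Let $A$ be the Dirichlet Laplacian on $(0,1)^2$, with eigenfunctions $\varphi_{j,k}=2\sin(j\pi x)\sin(k\pi y)$. Take $n=2$, $I=\{1,2\}$ and

$$e_1=\frac{\varphi_{1,2}+4\varphi_{4,8}}{\sqrt{17}},\qquad e_2=\frac{\varphi_{2,1}+4\varphi_{8,4}}{\sqrt{17}} .$$

The two modes in each node have eigenvalues $-\lambda$ and $-16\lambda$, where $\lambda=5\pi^2$. Each $W_i$ is supported on the plane spanned by the modes of $e_i$. On that plane it has the matrix

$$\kappa\begin{pmatrix}17&8\\8&17\end{pmatrix},\qquad\kappa=\frac1{578\lambda},$$

with eigenvalues $25\kappa$ and $9\kappa$. The two planes are orthogonal. For $p=(s,1-s)$, the VCS and AECS objectives are therefore

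$$-\log\Big(\kappa^2\max\{225s^2,\ 225(1-s)^2,\ 625s(1-s)\}\Big)$$

and

$$\frac1\kappa\min\Big\{\frac{34}{225s},\ \frac{34}{225(1-s)},\ \frac1{25s(1-s)}\Big\}.$$

Since $625/4<225$ and $34/225<4/25$, each problem has exactly two optimal solutions, $(1,0)$ and $(0,1)$.

On a small ball around $K=0$, the point $s=1/2$ remains nonoptimal. The ball is thus the union of two relatively closed sets, one admitting an optimal solution with $s<1/2$ and the other admitting one with $s>1/2$. Let $\Pi$ be the orthogonal projection onto the plane of $e_1$, and put $K_\varepsilon=-\varepsilon A\Pi$. This perturbation divides $W_1$ by $1-\varepsilon$. For small $\varepsilon>0$, the only optimal solution is $(1,0)$ at $K_\varepsilon$ and $(0,1)$ at $K_{-\varepsilon}$. By connectedness, every path in the ball between these two operators meets a point of nonuniqueness. In this sense, codimension one in Theorem 3.10(i) and (ii) is best possible.

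If the Gramians are integrated only up to a large time $T$, the objective remains symmetric under $s\mapsto1-s$, and $s=1/2$ remains nonoptimal. Uniqueness then fails for all large $T$. So the almost-every-$T$ theorem of [12] does not extend to these problems.

**Example 4.2.** Let $A=-\mathrm{Id}$ and $|I|>n$. For any orthonormal nodes, the nonzero eigenvalues of $W(p)$ are the nonzero numbers $p_i/2$. The uniform weights on any $n$ nodes are optimal for both problems. Hence unboundedness cannot be omitted from Theorem 3.11.

**Example 4.3.** Let $I=\mathbb N$, $n=1$ and $A=-\mathrm{Id}-D^2$, where $De_i=i^{-1/2}e_i$. Consider $K=DZD$ with $Z\in\mathcal K$ and $\|Z\|\le1/2$. For $x\ne0$ we have $\langle(A+K)x,x\rangle<-\|x\|^2$. Hence $K\in\Omega$ and $\operatorname{tr}W_i^K<1/2$, so $\mu_1(W^K(p))<1/2$ on $\Delta$. On the other hand, $\exp(t(A+K))-e^{-t}\mathrm{Id}$ is compact, so $\|W_i^K-P_i/2\|\to0$. The supremum of $\mu_1(W^K(p))$ is therefore $1/2$ and is not attained. Neither score exists.

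Now let $Z$ have a nondegenerate centered Gaussian law on $\mathcal K$. The map $Z\mapsto DZD$ has dense range, so the law of $K$ is also a nondegenerate Gaussian measure. The event $\|Z\|\le1/2$ has positive probability. Thus the set of $K$ for which the scores do not exist is not thin. Assumption 3.3 cannot be omitted from Theorem 3.10(ii), and "meagre" cannot be replaced by "thin" in Theorem 3.10(iii).

## 5. Concluding remarks

The uniqueness question of [9] has a negative answer for all systems and a positive answer for generic ones. For exponentially stable systems, VCS and AECS exist and are unique after a generic compact perturbation of the generator. When the generator is unbounded, a generic rotation of the nodes suffices. Neither result needs finitely many nodes, commuting Gramians, a rank condition, or a bound on the weights.

Our perturbations need not preserve sparsity of the generator or localization of the nodes. We do not know whether smaller classes, such as potentials in a parabolic equation, suffice. It also remains open to determine the bounded generators for which the conclusion of Theorem 3.11 holds.

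## Appendix A. Proof of Lemma 2.3

Call $\zeta$ a *supergradient* at $x$ if $\|\zeta\|\le\Lambda$ and

$$v(y)\le v(x)+\zeta(y-x)+\tfrac\Lambda2\|y-x\|^2\qquad(y\in\mathcal U).\tag{A.1}$$

If $F_{\alpha_k}(x)\to v(x)$, Taylor's formula shows that every weak-star cluster point of $DF_{\alpha_k}(x)$ is a supergradient. In particular, one exists at every point. For supergradients $\zeta_x,\zeta_y$ at $x,y$, adding two instances of (A.1) gives

$$(\zeta_y-\zeta_x)(y-x)\le\Lambda\|y-x\|^2 .\tag{A.2}$$

*Proof of* (i). We follow [17]. At each point $x$ in question there are two supergradients with $\zeta_x(u)<r<s<\zeta_x'(u)$, where $r,s$ are rational and $u$ lies in a fixed countable dense subset of the unit sphere. Divide these points into countably many sets $N$, each with fixed $(u,r,s)$ and with diameter at most $(s-r)/(2\Lambda)$.

Let $\mathcal Z$ be a closed hyperplane with $u\notin\mathcal Z$. For $x,y\in N$, write $y-x=tu+z$ with $z\in\mathcal Z$. After interchanging $x$ and $y$ if necessary, $t\ge0$. By (A.2),

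$$(s-r)t-2\Lambda\|z\|\le(\zeta'_y-\zeta_x)(y-x)\le\tfrac{s-r}2\,(t+\|z\|).$$

Thus $t\le(1+4\Lambda/(s-r))\|z\|$. So $N$ is the graph of a Lipschitz function on a subset of $\mathcal Z$, and such a function has a Lipschitz extension to $\mathcal Z$.

*Proof of* (ii). We follow [10]. Choose a supergradient $\zeta_x$ at each $x$. Since the dual is separable, the points where $x\mapsto\zeta_x$ is not norm continuous form a countable union of sets $N$ of the following kind: for some $\varepsilon>0$,

$$\limsup_{y\to x}\|\zeta_y-\zeta_x\|>\varepsilon\quad(x\in N),\qquad\|\zeta_x-\zeta_y\|\le\varepsilon/2\quad(x,y\in N).$$

Suppose that $N$ is dense in a nonempty open set $O\subset\mathcal U$. Choose $x\in N\cap O$, $x'\in O$ and a unit vector $u$ with $(\zeta_x-\zeta_{x'})(u)>\varepsilon$. By (A.2),

$$(\zeta_x-\zeta_{x'})(y-x')\le\Lambda\|y-x'\|^2+\tfrac\varepsilon2\|y-x'\|$$

for $y\in N$, and hence for $y\in O$. Taking $y=x'+tu$ with $t\downarrow0$ gives a contradiction. Thus $x\mapsto\zeta_x$ is continuous outside a meagre set. At a point $x$ of continuity, (A.1) at $x$ and at $y$ shows that $v$ is Fréchet differentiable.

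Finally, let $v$ be Fréchet differentiable at $x$, and let $\delta_k=F_{\alpha_k}(x)-v(x)\to0$. For unit vectors $u$ and small $t>0$,

$$v(x+tu)\le v(x)+\delta_k+tDF_{\alpha_k}(x)u+\tfrac\Lambda2t^2 .$$

Hence $\|Dv(x)-DF_{\alpha_k}(x)\|\le\delta_k/t+\varepsilon(t)$, where $\varepsilon(t)\to0$ as $t\to0$ and does not depend on $k$. Let $k\to\infty$ and then $t\to0$. ∎

## Appendix B. Proof of Lemma 3.9

Write $e=e_i$ and $J_K=(A+K)^{-1}$. Let $N_d$ be the set of $K\in\Omega$ for which $W_i^K$ has rank $d\ge1$. For $K\in N_d$, Lemma 2.1(iii) shows that $\operatorname{ran}W_i^K$ is the smallest semigroup-invariant subspace containing $e$. It lies in $\operatorname{dom}A$, and on it $A+K$ is an invertible matrix, hence a polynomial in $J_K$. Therefore $e,J_Ke,\dots,J_K^{d-1}e$ is a basis of this subspace, which also contains $J_K^de$.

Fix $K_0\in N_d$, and put $J=J_{K_0}$ and $\mathcal M=\operatorname{ran}W_i^{K_0}$. Let $y_0,\dots,y_{d-1}\in\mathcal M$ be the basis dual to $e,\dots,J^{d-1}e$, and choose a nonzero $y_d\perp\mathcal M$. The smooth function

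$$\chi(K)=\det\big(\langle J_K^je,y_l\rangle\big)_{j,l=0}^d$$

vanishes on $N_d$. Choose $z\in\mathcal M$ with $\langle J^je,z\rangle=\delta_{jd}$ for $1\le j\le d$, and put $H=(J^*y_d)\otimes z$. Then

$$J_{K_0+tH}^je=J^je\quad(j<d),\qquad J_{K_0+tH}^de=J^de-tJJ^*y_d+O(t^2).$$

It follows that $D\chi(K_0)H=-\|J^*y_d\|^2\ne0$. By the implicit function theorem, $N_d$ lies in a Lipschitz hypersurface near $K_0$. Countably many such neighborhoods cover $N_d$, and we take the union over $d$. ∎

## Appendix C. Proof of Theorem 3.11

For $x\in\mathcal H$, define $L_x:L^2(0,\infty)\to\mathcal H$ by $L_xu=\int_0^\infty u(t)S(t)x\,dt$. This Hilbert–Schmidt operator depends linearly on $x$, and $L_xL_x^*=\mathcal L(x\otimes x)$. Put

$$|x|_*=\|L_x\|\le\gamma\|x\|,\qquad|x|_\infty=\sup_j|\langle x,e_j\rangle| .$$

For vectors $x,y$ of norm at most one,

$$\|\mathcal L(x\otimes x)-\mathcal L(y\otimes y)\|\le2\gamma|x-y|_* .\tag{C.1}$$

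**Lemma C.1.** *Let $A$ be unbounded, $N\in\mathbb N$ and $\rho>0$. Some unit vector $b$, which is a finite combination of the $e_j$ with $j>N$, satisfies $|b|_*\le\rho$ and $|b|_\infty\le\rho$.*

*Proof.* There are unit vectors $x_k$ with $A^{-1}x_k\to0$. Testing against $\operatorname{dom}A^*$ shows that $x_k\to0$ weakly. Put $T_k=L_{x_k}$. For $u\in C_c^1(0,\infty)$,

$$T_ku=-\int_0^\infty u'(t)S(t)A^{-1}x_k\,dt\to0,$$

so $T_k\to0$ strongly. Since $(T_k^*y)(t)=\langle x_k,S(t)^*y\rangle$, dominated convergence shows that $T_k^*\to0$ strongly as well.

Fix $x$ and put $T=L_x$. As $T$ is compact, $T_kT^*\to0$ and $T_k^*T\to0$ in norm. Therefore

$$\begin{aligned}\|T+T_k\|^2&=\|TT^*+T_kT_k^*\|+o(1)\\&=\left\|\begin{pmatrix}T^*T&T^*T_k\\T_k^*T&T_k^*T_k\end{pmatrix}\right\|+o(1)\le\max(|x|_*,\gamma)^2+o(1).\end{aligned}$$

Weak convergence also gives $\limsup_k|x+x_k|_\infty\le\max(|x|_\infty,1)$ and $\|x+x_k\|^2\to\|x\|^2+1$.

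By induction, for every $m$ some sum $x$ of $m$ of the vectors $x_k$ satisfies $\|x\|^2\ge m-1$, $|x|_*\le\gamma+1$ and $|x|_\infty\le2$. Normalizing gives unit vectors for which both $|\cdot|_*$ and $|\cdot|_\infty$ tend to zero. Their first $N$ coordinates tend to zero. Delete these coordinates and a small tail, and normalize again. ∎

**Lemma C.2.** *Let $A$ be unbounded and $0<\eta<1$. Let $c_j\in[1-\eta,1]$, $j\in\mathbb N$, be a convergent sequence. For every $\rho>0$ there is $U\in\mathcal O$ with*

$$\|U-\mathrm{Id}\|\le2\sqrt{2\eta},\qquad\sup_j|Ue_j-c_je_j|_*\le(3\gamma+2)\rho .$$

*Proof.* Put $c_\infty=\lim_jc_j$ and $s_j=(1-c_j^2)^{1/2}$. By Lemma C.1, we can choose unit vectors $b_j$ with pairwise disjoint finite supports $E_j\subset\{l\mid l>j\}$ such that

$$|b_j|_*\le2^{-j}\rho,\qquad|b_j|_\infty\le\rho,\qquad|c_l-c_\infty|\le\rho\quad(l\in E_j).$$

Each $l$ belongs to at most one $E_j$, and then $j<l$. We can therefore color $\mathbb N$ recursively with the colors $0$ and $1$, so that every element of $E_j$ has the color opposite to that of $j$.

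For a fixed color $a$, the vectors $e_j,b_j$ with $j$ of color $a$ are orthonormal. For these $j$ define

$$U_ae_j=c_je_j+s_jb_j,\qquad U_ab_j=-s_je_j+c_jb_j,$$

and let $U_a$ be the identity on the orthogonal complement of these planes. Then $U_a\in\mathcal O$ and $\|U_a-\mathrm{Id}\|\le\sqrt{2\eta}$. If $l$ has the other color, the projection of $e_l$ onto the sum of the planes has norm at most $\rho$. Hence $\|U_ae_l-e_l\|\le2\rho$.

Let $U=U_1U_0$. If $j$ has color $1$, then

$$Ue_j-c_je_j=U_1(U_0e_j-e_j)+s_jb_j ,$$

so $|Ue_j-c_je_j|_*\le(2\gamma+1)\rho$. If $j$ has color $0$, then

$$Ue_j-c_je_j=c_j(U_1e_j-e_j)+s_jU_1b_j,$$

where

$$U_1b_j=c_\infty b_j+\sum_{l\in E_j}(c_l-c_\infty)\langle b_j,e_l\rangle e_l+\sum_{l\in E_j}s_l\langle b_j,e_l\rangle b_l .$$

The last three terms have $|\cdot|_*$ at most $\rho$, $\gamma\rho$ and $\rho$, respectively. Thus $|Ue_j-c_je_j|_*\le(3\gamma+2)\rho$. ∎

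Problem (2.2) makes sense for any bounded family $(Z_i)_{i\in I}$ of positive semidefinite compact operators in place of $(W_i)_{i\in I}$. Multiplying the family by a positive constant does not affect well-posedness.

**Lemma C.3.** *If (2.2) is feasible, there are arbitrarily small $x\in c_0(I)$ for which the family $(W_i/(1+x_i))_{i\in I}$ gives a well-posed problem.*

*Proof.* Let $\Phi=e^{-h/n}$ for VCS and $\Phi=1/h$ for AECS. Then $\Phi$ is positively homogeneous of degree one, and $\bar\Phi=\sup_\Delta\Phi$ lies in $(0,\infty)$. For $\|x\|_\infty<1/2$ and $q\in\Delta$, put

$$m_x(q)=\sum_i(1+x_i)q_i,\qquad p_i=\frac{(1+x_i)q_i}{m_x(q)} .$$

The map $q\mapsto p$ is a homeomorphism of $\Delta$, and $\sum_ip_iW_i/(1+x_i)=W(q)/m_x(q)$. Minimizing sequences for the new family therefore correspond to minimizing sequences of $q\mapsto F_q(x):=m_x(q)/\Phi(q)$.

The infimum is at most $3/(2\bar\Phi)$, while $F_q(x)>2/\bar\Phi$ if $\Phi(q)<\bar\Phi/4$. So we may restrict to $\Phi(q)\ge\bar\Phi/4$. The functions $F_q$ are then affine, with uniformly bounded derivatives $q/\Phi(q)\in\ell^1(I)=c_0(I)^*$.

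By Lemma 2.3(ii), for a dense set of $x$ every minimizing sequence $q^k$ has the property that $q^k/\Phi(q^k)$ converges in $\ell^1(I)$. The limit has norm at least $1/\bar\Phi$. Dividing by the norms shows that $q^k$ converges. ∎

*Proof of Theorem 3.11.* Fix $n$ and $\psi$. For $\varepsilon>0$, let $\mathcal G_\varepsilon$ be the set of feasible families for which

$$\Big\{p\in\Delta\ \Big|\ e^{-h(p)}\ge\sup_\Delta e^{-h}-\delta\Big\}$$

has diameter at most $\varepsilon$ for some $\delta>0$. Since $\Delta$ is complete, a family gives a well-posed problem exactly when it belongs to every $\mathcal G_{1/m}$, $m\in\mathbb N$.

The quantity $e^{-h}$ is a uniformly continuous function of $(\mu_1,\dots,\mu_n)$ on bounded subsets of $[0,\infty)^n$. By Weyl's inequality, $\mathcal G_\varepsilon$ is open for the distance $\sup_i\|Z_i-Z_i'\|$. Hence, by (C.1),

$$\mathcal O_\varepsilon=\big\{U\in\mathcal O\ \big|\ (\mathcal L(Ue_i\otimes Ue_i))_{i\in I}\in\mathcal G_\varepsilon\big\}$$

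is open. We show that it is dense. Since the basis $\{e_j\}$ is arbitrary, it suffices to approximate $\mathrm{Id}$.

By the closed graph theorem, $\operatorname{dom}A$ is a proper subspace. After an arbitrarily small rotation of the basis, we may therefore assume that $e_i\notin\operatorname{dom}A$ for some $i\in I$. A finite-dimensional invariant subspace lies in $\operatorname{dom}A$. So $W_i$ has infinite rank by Lemma 2.1(iii), and the problem is feasible.

Given $0<\eta<1$, take $x$ from Lemma C.3 with $\|x\|_\infty\le\eta/2$, and extend it by zero outside $I$. Put

$$c_j=\Big(\frac{1-\|x\|_\infty}{1+x_j}\Big)^{1/2}.$$

This sequence converges and lies in $[1-\eta,1]$. The family $(c_j^2W_j)_{j\in I}$ gives a well-posed problem, so it belongs to the open set $\mathcal G_\varepsilon$. Lemma C.2 with small $\rho$, together with (C.1), provides $U\in\mathcal O_\varepsilon$ with $\|U-\mathrm{Id}\|\le2\sqrt{2\eta}$. Thus $\mathcal O_\varepsilon$ is dense.

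By Baire's theorem, the intersection of the sets $\mathcal O_{1/m}$ over all $m$, all $n$ and both choices of $\psi$ is a dense $G_\delta$ subset of $\mathcal O$. It has the required property. ∎
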